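# Unknown Causal Order Makes the Complexity of Reinforcement Learning with Laws Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunehag and Hutter proposed to measure a class of environments by the number $k$ of laws that generate it, where a law predicts some features in some contexts. For deterministic laws the number of errors is linear in $k$. We determine what this measure gives for stochastic laws that may condition on each other's predictions, as the mechanisms of a causal model do. The minimax number of $\varepsilon$-errors is $k^{\Theta(\log k)}\ln(1/\delta)/(\varepsilon^2(1-\gamma)^3)$. An optimistic agent attains this for arbitrary history dependence, and no agent can do better, even when all features are observed and each depends on at most three others. The superpolynomial cost requires randomness, overlapping contexts and an unknown causal order together. If any one of them is absent, the same agent has a polynomial bound.

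**Keywords:** reinforcement learning, laws, causal order, optimism, sample complexity

## 1 Introduction

An agent that knows its environment to be one of $N$ arbitrary candidates can be near-optimal at all but $\tilde O(N)$ time steps, and this is tight up to logarithms [8]. Since useful classes are exponentially large, Sunehag and Hutter [15, 16] build environments from $k$ laws, each predicting some features (factorization) in some contexts (localization). For deterministic laws they replace $N$, which can be exponential in $k$, by $k$. For stochastic laws, [16] treats convergence and sketches a bound quadratic in $k$ for discount $\gamma=0$ under a coherence assumption.

The stochastic laws of [16] predict independent blocks of features. Dependence enters through a "background" that is conditioned on what the laws predict. In a general factorization any law may be conditioned on features predicted by others, and hypotheses may disagree about which feature causes which. Does the number of laws still control the cost of learning?

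The deterministic argument blames every wrong prediction on a wrong law, and this no longer works. Suppose that two fair bits are always equal. The laws "$x_1$ is a fair coin" and "$x_2$ is a fair coin" together predict independence, which is false. Yet neither can be discarded, since either bit might be the cause of the other.

We show that the number of laws does control the cost, and that the dependence is exactly quasi-polynomial. The minimax number of $\varepsilon$-errors at confidence $1-\delta$ is

$$k^{\Theta(\log k)}\,\frac{\ln(1/\delta)}{\varepsilon^2(1-\gamma)^3}.$$

For these classes, the bounds of [8] leave a gap between linear and exponential in $k$. Structure learning results for factored Markov decision processes [3, 13] take the next features to be conditionally independent. General frameworks [4, 9, 14] reduce learning to bounding a complexity coefficient of the class, and such a bound is the main step in our positive result. The lower bounds for causal bandits with unknown graph in [10, 11] use a separate reward mechanism for each alternative, so they are only linear in the number of laws. Our lower bound hides superpolynomially many alternatives in the ways the same laws can be combined.

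**Outline.** Section 2 fixes the setting and gives a martingale inequality. Section 3 defines conditional laws and proves the upper bound, the polynomial special cases and the lower bound. Section 4 states what remains open.

## 2 Background

### 2.1 General reinforcement learning

The agent chooses actions from a finite set $\mathcal A$ and observes feature vectors $x=(x_1,\dots,x_m)$ from a finite set $\mathcal O=\times_j\mathcal O_j$. One feature is the reward $r(x)\in[0,1]$. The history $h_t$ consists of the first $t$ actions and observations, and $a_t$ is the action taken after it. An environment $\nu$ gives a distribution $\nu(\cdot|h,a)$ on $\mathcal O$ for every history and action. A policy gives a distribution $\pi(\cdot|h)$ on $\mathcal A$.

For $\gamma\in[0,1)$, the value $V^\pi_\nu(h)$ is the expected discounted sum of the rewards after $h$, and $V^*_\nu=\max_\pi V^\pi_\nu$. For the true environment $\mu$ we put

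$$\Delta_t:=V^*_\mu(h_t)-V^\pi_\mu(h_t)$$

and call $t$ an *$\varepsilon$-error* if $\Delta_t>\varepsilon$. We write $\mathbb E_t$ for expectation given $h_t$, $\log$ for $\log_2$, and $[d]$ for $\{1,\dots,d\}$.

### 2.2 Hellinger distance and discounted recursions

The Hellinger distance $H(p,q):=\|\sqrt p-\sqrt q\|_2$ is a metric with $H^2\le2$. It does not increase under marginalization, and it is unchanged if $p$ and $q$ are extended by the same conditional distribution. Ville's inequality says that a nonnegative supermartingale with $Z_0\le1$ stays below $1/\delta$ forever with probability at least $1-\delta$.

**Lemma 1 (Summing a discounted recursion).** *Let $\Phi_t\in[0,\frac14]$ and $\kappa_t\ge0$ be functions of $h_t$ with $\Phi_t\le\kappa_t+\gamma\mathbb E_t\Phi_{t+1}$. With probability at least $1-\delta$, for all $T$,*

$$(1-\gamma)\sum_{t<T}\Phi_t\le3\sum_{t<T}\kappa_t+\ln(2/\delta).$$

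*Proof.* Since $\gamma(2-\gamma)\le1$, we have $\mathbb E_t\Phi_{t+1}\ge(2-\gamma)(\Phi_t-\kappa_t)$. Using $\frac34\le1-\Phi_t\le1$,

$$\mathbb E_t(1-\Phi_{t+1})\le1-\Phi_t-(1-\gamma)\Phi_t+2\kappa_t\le(1-\Phi_t)\,e^{3\kappa_t-(1-\gamma)\Phi_t}.$$

Apply Ville's inequality to $(1-\Phi_T)\exp\sum_{t<T}\big((1-\gamma)\Phi_t-3\kappa_t\big)$. ∎

## 3 Environments defined by conditional laws

**Definition 1 (Conditional law).** *A factor $\varphi$ consists of a nonempty set $J\subset[m]$ of outputs, a set $I\subset[m]\setminus J$ of inputs, and a conditional distribution $\varphi(x_J|x_I)$. A conditional law $\tau$ maps each pair $(h,a)$ to a factor or to $\perp$. It is active at $(h,a)$ if $\tau(h,a)\ne\perp$.*

Laws without inputs are the stochastic laws of [16], and the background probabilities used there are factors with inputs.

**Definition 2 (Environments from conditional laws).** *For a set $S$ of laws let $\mathcal F_S(h,a):=\{\tau(h,a):\tau\in S\}\setminus\{\perp\}$, where equal factors count once. We call $S$ valid if for every $(h,a)$ this set of factors is*

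- *complete: every feature is an output of some factor;*
- *coherent: different factors have no output in common;*
- *acyclic: the factors can be ordered so that all inputs are outputs of earlier factors.*

*A valid set generates the environment $\nu_S(x|h,a):=\prod_{\varphi\in\mathcal F_S(h,a)}\varphi(x_J|x_I)$. The class of environments generated by valid subsets of $\mathcal T$ is $\mathcal M(\mathcal T)$.*

Several laws of $S$ may thus predict the same feature at once, provided that they say the same thing. This is the counterpart of coherence for deterministic laws in [16]. It cannot be weakened to agreement of marginals.

*Example 1 (Correct marginals are not enough).* Let the actions be the $l$-subsets of $[2l]$. Two laws say that $x_1$ and $x_2$, respectively, are fair bits. For $j\in[2l]$, the law $\tau_j$ is active on actions containing $j$ and says that $(x_1,x_2)$ is uniform on $\{00,11\}$. A last law pays $x_1\oplus x_2$ at the next step. For an $l$-subset $\theta$, let the environment follow the laws $\tau_j$ with $j\notin\theta$ when one of them is active, and the two fair-bit laws otherwise. Each of these laws states a correct marginal whenever it is active. But only action $\theta$ leads to reward and all other actions look alike. So $2l+3$ laws force a blind search through $\binom{2l}{l}$ actions.

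Let $N(k,\varepsilon,\delta,\gamma)$ be the least $N$ with the following property. For every set $\mathcal T$ of at most $k$ conditional laws, over any finite $\mathcal A$ and $\mathcal O$, there is a policy that in each $\mu\in\mathcal M(\mathcal T)$ makes at most $N$ $\varepsilon$-errors with probability at least $1-\delta$.

**Theorem 1 (The complexity of learning with conditional laws).** *For all sufficiently large $k$, all $\gamma\in[0,1)$, $0<\delta\le\frac1{100}$ and $0<\varepsilon\le\frac1{100(1-\gamma)}$,*

$$k^{(\frac29-o(1))\log k}\,\frac{\ln(1/\delta)}{\varepsilon^2(1-\gamma)^3}\;\le\;N(k,\varepsilon,\delta,\gamma)\;\le\;k^{(2+o(1))\log k}\,\frac{\ln(1/\delta)}{\varepsilon^2(1-\gamma)^3},$$

*where the $o(1)$ terms depend only on $k$.*

The two inequalities follow from Theorems 2 and 4 below.

**An optimistic agent.** Fix $\mathcal T$ with $|\mathcal T|=k\ge2$ and $\mu\in\mathcal M:=\mathcal M(\mathcal T)$. Choose one generating set for each environment. Let $\xi(\cdot|h,a)$ be the prediction of the uniform Bayes mixture over $\mathcal M$, defined arbitrarily if $h$ has likelihood zero throughout the class.

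As in [4], we judge environments by their accumulated distance from such a forecast. Write $H_t(\nu,\nu')$ for the Hellinger distance between the predictions of $\nu$ and $\nu'$ at $(h_t,a_t)$, and put

$$\beta:=k+2\ln\frac2\delta,\qquad L_\nu(h_t):=\sum_{s<t}H_s^2(\nu,\xi),\qquad w_\nu(h):=\min\{1,\max\{0,\beta+1-L_\nu(h)\}\}.$$

**Definition 3 (Optimism with gradual exclusion).** *Let $\mathcal G(h):=\{\nu\in\mathcal M:w_\nu(h)>0\}$. At $h_t$ the agent $\pi^\circ$ selects $\nu_t\in\mathcal G(h_t)$ maximizing $w_\nu(h_t)V^*_\nu(h_t)$ and takes an action optimal for $\nu_t$. Ties are broken by a fixed rule, and a fixed action is taken if $\mathcal G(h_t)$ is empty.*

Let $e_t:=H_t^2(\nu_t,\xi)$, with $e_t:=0$ if $\mathcal G(h_t)$ is empty. The sets $\mathcal G(h_t)$ decrease with time, and on every trajectory each $\nu$ satisfies

$$\sum_{t:\ \nu\in\mathcal G(h_t)}H_t^2(\nu,\xi)\le\beta+3.\tag{1}$$

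**Lemma 2 (From prediction errors to value errors).** *Following $\pi^\circ$, with probability at least $1-\delta$,*

$$\sum_t\Delta_t^2\le\frac{648}{(1-\gamma)^3}\Big(\beta+\sum_te_t\Big).$$

*Proof.* Let $\Lambda_t\ge2^{-k}$ be the likelihood ratio of $\xi$ to $\mu$ on $h_t$. Since $\sum_x\sqrt{p(x)q(x)}\le e^{-H^2(p,q)/2}$, the process $\sqrt{\Lambda_t}\,e^{L_\mu(h_t)/2}$ is a supermartingale. Hence, with probability at least $1-\delta/2$,

$$L_\mu(h_t)\le\beta\quad\text{for all }t.\tag{2}$$

Put $u(h):=(1-\gamma)\max_\nu w_\nu(h)V_\nu^*(h)$ and $v(h):=(1-\gamma)V^{\pi^\circ}_\mu(h)$. On $[0,1]^2$ define

$$\psi_\lambda(u,v):=\lambda(u-v)-\lambda^2(2-u^2),\qquad\Phi(u,v):=\max_{\lambda\in[0,1]}\psi_\lambda(u,v).$$

The function $\Phi$ is convex, has values in $[0,\frac14]$ and vanishes for $u\le v$. For $u\ge v$, the choice $\lambda=(u-v)/4$ gives $\Phi\ge(u-v)^2/8$. Let $\Phi_t:=\Phi(u(h_t),v(h_t))$. We claim that

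$$\Phi_t\le27e_t+24H_t^2(\mu,\xi)+\gamma\mathbb E_t\Phi_{t+1}.\tag{3}$$

If $\mathcal G(h_t)$ is empty then $\Phi_t=0$ and there is nothing to prove. Otherwise consider the $[0,1]$-valued functions

$$f(x):=(1-\gamma)r(x)+\gamma u(h_ta_tx),\qquad g(x):=(1-\gamma)r(x)+\gamma v(h_ta_tx).$$

The weight of $\nu_t$ falls by at most $e_t$ in this step. The Bellman equations therefore give $u(h_t)\le\mathbb E_{\nu_t}f+e_t$ and $v(h_t)=\mathbb E_\mu g$.

Let $\sigma^2:=\operatorname{Var}_\mu f$ and $H:=H_t(\nu_t,\mu)$. Sum the identity $\nu_t-\mu=2\sqrt\mu(\sqrt{\nu_t}-\sqrt\mu)+(\sqrt{\nu_t}-\sqrt\mu)^2$ against $f-\mathbb E_\mu f$. By Cauchy–Schwarz, $\mathbb E_{\nu_t}f-\mathbb E_\mu f\le2H\sigma+H^2$. Now let $\lambda$ attain the maximum in $\Phi_t$. As $0\le\partial_u\psi_\lambda\le3\lambda$,

$$\begin{aligned}\Phi_t&\le\psi_\lambda(\mathbb E_\mu f,\mathbb E_\mu g)+3\lambda(2H\sigma+H^2+e_t)\\&=\mathbb E_\mu\psi_\lambda(f,g)-\lambda^2\sigma^2+6\lambda\sigma H+3\lambda(H^2+e_t)\\&\le\mathbb E_\mu\Phi(f,g)+12H^2+3e_t.\end{aligned}$$

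Convexity and $\Phi(r,r)=0$ give $\mathbb E_\mu\Phi(f,g)\le\gamma\mathbb E_t\Phi_{t+1}$. Together with $H^2\le2e_t+2H_t^2(\mu,\xi)$ this proves (3).

Apply Lemma 1 to (3) with $\delta/2$. If its conclusion and (2) both hold, then $(1-\gamma)\sum_t\Phi_t\le81\sum_te_t+73\beta$. Under (2) we also have $w_\mu=1$ throughout, so $\Phi_t\ge(1-\gamma)^2\Delta_t^2/8$. ∎

**Error analysis.** It remains to bound $\sum_te_t$. Errors cannot be charged to individual laws, so we charge them to a small set of environments that determines all the others through multiplicative identities.

**Definition 4 (Incidence rank).** *Form a matrix with a row for each valid $S\subset\mathcal T$ and a column for each triple $(h,a,\varphi)$ with $\varphi\in\mathcal F_{\mathcal T}(h,a)$. The entry is $1$ if $\varphi\in\mathcal F_S(h,a)$ and $0$ otherwise. Its rank over the reals is denoted by $R$.*

**Lemma 3 (Rank bound).** $R\le k^{1+\log k}$.

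*Proof.* A rectangle is a set of rows times a set of columns. The $k$ rectangles

$$\{S:\tau\in S\}\times\{(h,a,\varphi):\tau(h,a)=\varphi\}$$

contain only ones and cover all the ones. The $k$ rectangles

$$\{S:\tau\in S\}\times\{(h,a,\varphi):\tau(h,a)\text{ is a factor other than }\varphi\text{ sharing an output with }\varphi\}$$

contain only zeros, by coherence, and cover all the zeros, by completeness.

We now use the halving argument from communication complexity [1, 17]. Let $\rho(l)$ be the largest rank of a Boolean matrix covered by at most $k$ rectangles of ones and at most $l$ rectangles of zeros. Then $\rho(0)\le1$.

A zero-rectangle cannot share both a row and a column with a one-rectangle. So for each one-rectangle, either the strip formed by its rows or the strip formed by its columns meets at most $l/2$ zero-rectangles. Choose such a strip, which has rank at most $\rho(\lfloor l/2\rfloor)$. Deleting all the chosen strips leaves only zeros, and deleting a strip lowers the rank by at most the rank of that strip. Thus $\rho(l)\le k\rho(\lfloor l/2\rfloor)$, and the claim follows. ∎

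The next lemma needs no lower bound on probabilities. It rests on a crude form of Kober's inequalities [6].

**Lemma 4 (Equal products).** *Let $p_1,\dots,p_n,q_1,\dots,q_n,\xi$ be distributions on $\mathcal O$ with $\prod_ip_i(x)=\prod_iq_i(x)$ for all $x$. Then $H^2(p_1,\xi)\le10(n+1)\sum_iH^2(q_i,\xi)$.*

*Proof.* For $y_0,\dots,y_n\ge0$ let $\Gamma(y)$ be their arithmetic mean minus their geometric mean. We claim that

$$\frac{(\sqrt{y_1}-\sqrt{y_0})^2}{n+1}\le\Gamma(y)\le10\sum_i(\sqrt{y_i}-\sqrt{y_0})^2.\tag{4}$$

For the left inequality, replace both $y_0$ and $y_1$ by $\sqrt{y_0y_1}$ and apply the inequality of arithmetic and geometric means.

The right inequality is immediate if $y_0=0$. Otherwise scale to $y_0=1$ and put $\eta_i:=\sqrt{y_i}-1$ and $E:=\sum_i\eta_i^2$. If $E\ge\frac14$, the arithmetic mean is at most $2+2E\le10E$. If $E<\frac14$, then $\ln y_i\ge2\eta_i-2\eta_i^2$, so the geometric mean is at least the average of $1+2\eta_i-2\eta_i^2$. This gives $\Gamma(y)\le3E$.

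Set $p_0=q_0=\xi$. The two lists have the same geometric mean at each $x$, and their arithmetic means both sum to one over $x$. Hence $\sum_x\Gamma(p(x))=\sum_x\Gamma(q(x))$. Apply the two sides of (4). ∎

**Theorem 2 (Finite error bound for conditional laws).** *Let $B:=2(R+1)\log(2R+2)$. Following $\pi^\circ$ in any $\mu\in\mathcal M(\mathcal T)$, with probability at least $1-\delta$ and for all $\varepsilon>0$ at once, the number of $\varepsilon$-errors is at most*

$$\frac{648\,(20B^2+1)(\beta+3)}{\varepsilon^2(1-\gamma)^3}.$$

*Proof.* Choose $R$ columns that span the columns of the incidence matrix. For $\nu\in\mathcal M$ let $b_\nu\in\{0,1\}^{R+1}$ consist of the entries of its generating set in these columns, followed by a $1$. Suppose that $A,A'\subset\mathcal M$ satisfy $\sum_{\nu\in A}b_\nu=\sum_{\nu\in A'}b_\nu$. Then $|A|=|A'|$, and at each $(h,a)$ every factor is used equally often in $A$ and in $A'$. Consequently

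$$\prod_{\nu\in A}\nu(x|h,a)=\prod_{\nu\in A'}\nu(x|h,a)\quad\text{for all }x,h,a.\tag{5}$$

Call a set of environments *free* if all its subsets have different sums. A free set of size $n$ has $2^n\le(n+1)^D$, where $D:=R+1$. Using $\log y\le y-\frac12$,

$$n\le D\log(2D)+D\log\tfrac{n+1}{2D}\le D\log(2D)+\tfrac n2,$$

so $n\le B$.

Fix an infinite trajectory. List the environments by how long they stay in $\mathcal G(h_t)$, longest first. Going down the list, add an environment to an initially empty set $\mathcal B$ whenever $\mathcal B$ stays free.

If $\nu$ is rejected, then two different subsets of the current $\mathcal B\cup\{\nu\}$ have equal sums. After removing their common elements, exactly one of them contains $\nu$, since $\mathcal B$ is free. So (5) holds with $\nu\in A$ and with $A'$ a set of members of $\mathcal B$ that survive at least as long as $\nu$. Lemma 4 now gives

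$$e_t\le10(B+1)\sum_{\nu'\in\mathcal B\cap\mathcal G(h_t)}H_t^2(\nu',\xi),$$

which also holds trivially when $\nu_t\in\mathcal B$. By (1), $\sum_te_t\le20B^2(\beta+3)$. Lemma 2 finishes the proof, because each $\varepsilon$-error contributes more than $\varepsilon^2$ to $\sum_t\Delta_t^2$. ∎

With Lemma 3 this proves the upper bound in Theorem 1.

**Polynomial cases.** Before the lower bound, we identify the properties that a hard class must have. We do not optimize the degree in the following result.

**Theorem 3 (Polynomial error bounds).** *With probability at least $1-\delta$, the agent $\pi^\circ$ makes $O\big(\beta k^2\log^2k\,/(\varepsilon^2(1-\gamma)^3)\big)$ $\varepsilon$-errors in each of the following cases.*

1. *No factor has inputs.*
2. *Factors have single outputs, and for each $(h,a)$ there is one order of the features in which every factor in $\mathcal F_{\mathcal T}(h,a)$ has its inputs before its output.*
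3. *All factors are deterministic.*
4. *No valid set contains two laws that predict the same feature at the same $(h,a)$.*

*Proof.* In case 4 each column of the incidence matrix is a sum of some of the $k$ functions $S\mapsto\mathbf 1\{\tau\in S\}$. So $R\le k$ and Theorem 2 applies.

In the other cases we split the Hellinger distance over the factors, in the spirit of [2]. Fix $t$ and list the factors $\varphi_1,\dots,\varphi_l$ of $\nu_t$ in an acyclic order, using the common order in case 2. Let $P_i$ be the union of the first $i$ output sets, and let subscripts denote marginals. In all three cases, any environment $\nu'$ that uses $\varphi_i$ at $(h_t,a_t)$ satisfies $\nu'_{P_i}=\nu'_{P_{i-1}}\varphi_i$. Therefore

$$H(\xi_{P_{i-1}}\varphi_i,\ \xi_{P_i})\le2H_t(\nu',\xi).$$

Let $\xi^{(i)}$ draw $x_{P_i}$ from $\xi$ and the other features from $\varphi_{i+1},\dots,\varphi_l$. The left side above equals $H(\xi^{(i-1)},\xi^{(i)})$, while $\xi^{(0)}=\nu_t$ and $\xi^{(l)}=\xi$.

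For each law $\tau$ that occurs in a chosen generating set, let $\nu^\tau$ be a longest surviving environment whose generating set contains $\tau$. The triangle inequality, Cauchy–Schwarz and $l\le k$ give

$$e_t\le4k\sum_{\tau:\ \nu^\tau\in\mathcal G(h_t)}H_t^2(\nu^\tau,\xi).$$

Hence $\sum_te_t\le4k^2(\beta+3)$ by (1), and Lemma 2 applies. ∎

**Hiding the causal order.** For the lower bound, the agent has to find a secret word $\theta\in[q]^d$ by trying words $z$. Let $Y:=\{i:z_i\ne\theta_i\}$. For any $D\subset[d]$, few laws suffice to switch a factor according to whether $D\subset Y$. This test is the list non-equality function of communication complexity [5, 12]. By inclusion–exclusion,

$$\mathbf 1\{Y=\emptyset\}=\sum_{D\subset[d]}(-1)^{|D|}\,\mathbf 1\{D\subset Y\}.$$

We need a network that carries out such a cancellation and reveals nothing else about $Y$, although all its variables are observed. We obtain it by letting $Y$ change where randomness enters the network while the joint distribution stays fixed.

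A *wire* of depth $d$ over $\mathbb Z_n$ has an external variable $\mathrm{in}$ and a set of variables of its own, one of which is called $\mathrm{out}$. A *setting* is a subset $Y\subset[d]$ or the idle symbol $*$. Each setting assigns one factor to each of the wire's own variables. The graph of a setting has arrows from inputs to outputs of factors, and its density is the product of the factors.

There are two types of wire. An OR-wire is *cut* when $Y=\emptyset$, and a NOR-wire is *cut* when $Y$ is a nonempty set. In every other setting, including $*$, the wire is *passing*.

**Lemma 5 (Wires).** *For all $d\ge0$ and $n\ge1$ there are wires of both types with at most $4\cdot2^d-3$ variables of their own, such that:*

*(a) Each variable $v$ has two factors $\varphi_v^0,\varphi_v^1$ and a set $D_v\subset[d]$. It uses $\varphi_v^1$ if the setting is a set containing $D_v$, and $\varphi_v^0$ otherwise. Each factor is a uniform draw, a copy, or a sum or difference of two variables. These rules and the sets $D_v$ do not depend on $n$.*

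*(b) Every setting has an acyclic graph. A cut setting has no directed path from $\mathrm{in}$ to $\mathrm{out}$.*

*(c) All passing settings have the same density $Q$, which vanishes unless $\mathrm{out}=\mathrm{in}$. The density $p$ of any cut setting satisfies $p\cdot\mathbf 1\{\mathrm{out}=\mathrm{in}\}=Q/n$.*

*Proof.* For $d=0$ the only variable is $\mathrm{out}$. It is uniform in a cut setting and a copy of $\mathrm{in}$ otherwise.

For $d\ge1$ take two wires of depth $d-1$. The *main* wire has the type being constructed and runs from a new variable $\rho$ to $\sigma$. The *shadow* wire has the opposite type and runs from $\sigma$ to $\sigma'$. Denote their densities by $p_1,p_2$ and their passing densities by $Q_1,Q_2$.

Call a setting *looped* if it is a set $Y$ containing $d$. Both smaller wires then get the setting $Y\setminus\{d\}$. Call the other settings *straight*. The main wire then gets the same setting and the shadow wire is idle. The remaining factors are as follows, where $\eta$ is a further new variable.

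| Type | Straight | Looped | $\mathrm{out}$ |
|---|---|---|---|
| NOR | $\rho:=\mathrm{in}$ | $\rho:=\sigma'$ | $\sigma$ itself |
| OR | $\eta$ uniform, $\ \rho:=\mathrm{in}+\eta$ | $\rho:=\sigma'$, $\ \eta:=\rho-\mathrm{in}$ | $\sigma-\eta$ |

At most three variables are added, which gives the size bound.

(a) Variables of the main wire keep their sets $D_v$, and those of the shadow wire get $D_v\cup\{d\}$. The new variables get $\{d\}$.

(b) A straight setting is acyclic by induction. Any path from $\mathrm{in}$ to $\mathrm{out}$ crosses the main wire from $\rho$ to $\sigma$, and the main wire is cut exactly when the whole wire is.

In a looped setting, a cycle would have to cross the main wire from $\rho$ to $\sigma$ and the shadow wire from $\sigma$ to $\sigma'$. These wires have opposite types and the same non-idle setting, so exactly one is cut and there is no cycle. In a looped NOR-wire, no arrow leaves $\mathrm{in}$.

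(c) Define

$$Q_{\rm NOR}:=\mathbf 1\{\rho=\mathrm{in}\}\,Q_1Q_2,\qquad Q_{\rm OR}:=\tfrac1n\,\mathbf 1\{\rho=\mathrm{in}+\eta\}\,\mathbf 1\{\mathrm{out}=\sigma-\eta\}\,Q_1Q_2.$$

The density of a straight setting is the same expression with $p_1$ in place of $Q_1$. Where the displayed indicators equal one, $\mathrm{out}=\mathrm{in}$ is equivalent to $\sigma=\rho$. So (c) follows from (c) for the main wire.

In a looped setting we have

$$\mathbf 1\{\rho=\sigma'\}\,p_1p_2=Q_1Q_2/n.\tag{6}$$

Indeed, the passing wire forces its two ends to agree. The indicator then says that the two ends of the cut wire agree, and (c) applies to that wire.

For type NOR, (6) is the whole density and is supported on $\rho=\sigma=\sigma'$. Multiplying it by $\mathbf 1\{\sigma=\mathrm{in}\}$ gives $Q_{\rm NOR}/n$, as required of a cut setting. For type OR, multiplying (6) by the factors of $\eta$ and $\mathrm{out}$ gives $Q_{\rm OR}$, as required of a passing setting. ∎

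An OR-wire with $\mathrm{in}=0$ already reveals only whether $Y$ is empty. To get the right dependence on $\varepsilon$ and $\gamma$, we need the two resulting distributions to be close.

**Lemma 6 (A switch with adjustable effect).** *Let $\ell\ge2$, $n_0,\dots,n_{\ell-1}\ge1$ and $\bar n:=\sum_jn_j$. There is a network of at most $12\cdot2^d-6$ variables, including a variable $\omega\in\mathbb Z_\ell$, with the following properties.*

*Each variable $v$ uses a factor $\varphi_v^1$ if $D_v\subset Y$ and a factor $\varphi_v^0$ otherwise. Every factor has at most three inputs, and the sets $D_v$ do not depend on the $n_j$. The graph is acyclic for every $Y\subset[d]$. The joint distribution is the same $P$ for all $Y\ne\emptyset$, and $\omega$ is uniform under $P$. For $Y=\emptyset$ it is*

$$P^*(x)=P(x)\,\ell n_\omega/\bar n.$$

*Proof.* Fix a bijection $\iota$ from $\{(j,y):j\in\mathbb Z_\ell,\ y\in\mathbb Z_{n_j}\}$ to $\mathbb Z_{\bar n}$. Take three wires of depth $d$, all with setting $Y$.

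- Wire 1 is an OR-wire over $\mathbb Z_{\bar n}$.
- Wire 2 is a NOR-wire over $\mathbb Z_\ell$, and $\omega:=\mathrm{out}_2$.
- Wire 3 is a NOR-wire whose factors take $\omega$ as an extra input and work modulo $n_\omega$.

Connect them by

$$\mathrm{in}_1:=\iota(\mathrm{out}_2,\mathrm{out}_3),\qquad(\mathrm{in}_2,\mathrm{in}_3):=\iota^{-1}(\mathrm{out}_1).\tag{7}$$

Configurations in which one of wire 3's own variables is at least $n_\omega$ have density zero. We disregard them and extend $\iota$ to them arbitrarily.

A cycle cannot lie inside one wire. It would therefore have to cross wire 1 from $\mathrm{in}_1$ to $\mathrm{out}_1$, and then cross wire 2 or wire 3 from its $\mathrm{in}$ to its $\mathrm{out}$. The first is impossible if $Y=\emptyset$, and the second is impossible if $Y\ne\emptyset$.

Let $\bar Q$ be the indicator of (7) times the product of the three passing densities. It sums to one over the configurations with any given value of $\mathrm{out}_1$. This is because that value determines all six ends, and each passing density is a conditional distribution given its $\mathrm{in}$ (and $\omega$).

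If $Y=\emptyset$, wires 2 and 3 pass. Then (7) forces $\mathrm{in}_1=\mathrm{out}_1$, and by Lemma 5(c) the density is $\bar Q/\bar n$. If $Y\ne\emptyset$, wire 1 passes. Then (7) forces $\mathrm{in}_2=\mathrm{out}_2$ and $\mathrm{in}_3=\mathrm{out}_3$, and the density is $\bar Q/(\ell n_\omega)$. Exactly $n_j$ values of $\mathrm{out}_1$ correspond to $\omega=j$, so $\omega$ is uniform in this case. ∎

**A matching lower bound.** We now express the switch by few laws and let it drive a slowly changing state, a standard source of the cubic horizon dependence (compare [7]).

**Theorem 4 (Lower bound for conditional laws).** *Let $d\ge3$ and let $\varepsilon,\delta,\gamma$ be as in Theorem 1. There is a set $\mathcal T$ of at most $48d^28^d$ conditional laws, each with one output and at most three inputs, with the following property. For every policy there is $\mu\in\mathcal M(\mathcal T)$ in which, with probability greater than $\delta$, the number of $\varepsilon$-errors is at least*

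$$10^{-6}\;4^{d^2}\,\frac{\ln(1/\delta)}{\varepsilon^2(1-\gamma)^3}.$$

*Proof.* Put

$$q:=4^d,\qquad K:=q^d=4^{d^2},\qquad\ell:=\Big\lceil\frac2{1-\gamma}\Big\rceil,\qquad c:=\Big\lfloor\frac1{50\,\varepsilon(1-\gamma)}\Big\rfloor\ge2.$$

The actions are the $K$ words $z\in[q]^d$. The features are the variables of Lemma 6 and a state bit, initially $0$, which is also the reward. One law, always active, says that the state flips exactly when $\omega=0$.

In the switch we take $n_j=c$ for $j\ne0$. We take $n_0=c+1$ if the current state is $0$, and $n_0=c-1$ if it is $1$. The current state is part of the history, so the laws may depend on it. Alphabets are chosen large enough for both states, and factors are extended arbitrarily to input values that cannot occur.

*The laws.* There is a family $\mathcal U$ of at most $3d^24^d$ tuples $U=(U_1,\dots,U_d)$ of subsets of $[q]$ with this covering property: for all words $\theta,z$, some $U\in\mathcal U$ has $\theta_i\in U_i$ for every $i$ and $z_i\notin U_i$ whenever $z_i\ne\theta_i$. Indeed, a uniformly random tuple serves a given pair with probability at least $4^{-d}$. So $3d^24^d$ independent tuples miss some pair with probability at most $q^{2d}e^{-3d^2}<1$.

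For each variable $v$ of the switch we introduce two kinds of law.

- For $i\in D_v$ and $y\in[q]$, the law $(v,i,y)$ is active when $z_i=y$ and gives $\varphi_v^0$.
- For $U\in\mathcal U$, the law $(v,U)$ is active when $z_i\notin U_i$ for all $i\in D_v$ and gives $\varphi_v^1$.

Altogether there are at most $(12\cdot2^d-6)(d+3d^2)4^d+1\le48d^28^d$ laws.

For a word $\theta$, let $S_\theta$ contain the state law, the laws $(v,i,\theta_i)$, and the laws $(v,U)$ with $\theta_i\in U_i$ for all $i$. Consider an action $z$ and let $Y=\{i:z_i\ne\theta_i\}$. If $D_v\not\subset Y$, then $S_\theta$ has an active law for $v$ of the first kind and none of the second. If $D_v\subset Y$, it has one of the second kind, by the covering property, and none of the first. So $S_\theta$ is valid, and its environment $\mu_\theta$ draws from $P^*$ under action $\theta$ and from $P$ under every other action. For comparison, let $\mu_0$ draw from $P$ under all actions.

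*Values.* In $\mu_\theta$, every action other than $\theta$ flips the state with probability $1/\ell$. Action $\theta$ flips state $s$ with probability $p_s$, where

$$p_0=\frac1\ell+\frac{\ell-1}{\ell(\ell c+1)},\qquad p_1=\frac1\ell-\frac{\ell-1}{\ell(\ell c-1)}.$$

Thus $\frac1{4\ell c}\le|p_s-\frac1\ell|\le\frac1{\ell c}$ and $p_0+p_1\le\frac2\ell\le1-\gamma$.

Under the policy that always plays $\theta$, let $W$ be the advantage of arriving in state $1$ over arriving in state $0$, including the reward on arrival. Then $W=1+\gamma(1-p_0-p_1)W$, so $\frac12\le(1-\gamma)W\le1$. A single deviation from $\theta$ in state $s$ loses $W|p_s-\frac1\ell|$. Since $2\le\ell(1-\gamma)\le3$, this loss lies between $\frac1{24c}$ and $\frac1{2c}$. Hence always playing $\theta$ is optimal.

For any policy $\pi$, the gap $\Delta_t$ is the expected discounted sum of these losses. Therefore

$$\Delta_t\ge\frac{1-F_t}{24c(1-\gamma)},\qquad\text{where }F_t:=(1-\gamma)\,\mathbb E_t\sum_{i\ge0}\gamma^i\,\pi(\theta|h_{t+i}).\tag{8}$$

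By the choice of $c$, every $t$ with $F_t\le\frac12$ is an $\varepsilon$-error.

*Information.* The ratio $P^*/P$ depends only on whether $\omega=0$. As $\frac1{2\ell}\le p_s\le\frac34$, the chi-square bound for Bernoulli distributions gives

$$\mathrm{KL}(P\|P^*)\le\frac{(p_s-1/\ell)^2}{p_s(1-p_s)}\le\frac8{\ell c^2}.$$

Let $T:=\lfloor K\ell c^2\ln(1/\delta)/32\rfloor$ and $N_\theta:=\sum_{t<T}\pi(\theta|h_t)$. Since $\sum_\theta N_\theta=T$, we can choose $\theta$ with $\mathbb E_{\mu_0}N_\theta\le T/K$. The event $A:=\{N_\theta\le2T/K\}$ then has probability at least $\frac12$ under $\mu_0$.

By the chain rule, the relative entropy of $h_T$ under $\mu_0$ with respect to $h_T$ under $\mu_\theta$ is at most $\frac TK\cdot\frac8{\ell c^2}\le\frac14\ln\frac1\delta$. By data processing it is at least $\frac12\ln\frac1{\mathbb P_{\mu_\theta}(A)}-\ln2$. Hence

$$\mathbb P_{\mu_\theta}(A)\ge\sqrt\delta/4>2\delta.$$

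*Counting errors.* In $\mu_\theta$ we have $F_t=(1-\gamma)\pi(\theta|h_t)+\gamma\mathbb E_tF_{t+1}$. Lemma 1, applied to $F_t/4$, shows that with probability at least $1-\delta$,

$$\sum_{t<T}F_t\le3N_\theta+\frac{4\ln(2/\delta)}{1-\gamma}\le3N_\theta+4\ell\ln\frac1\delta\le3N_\theta+\frac{64T}K.$$

The last step uses $T\ge K\ell c^2\ln(1/\delta)/64$ and $c\ge2$. With probability greater than $\delta$, this bound and $A$ both hold. Then at most $140T/K\le T/2$ of the first $T$ steps have $F_t>\frac12$. The number of $\varepsilon$-errors is therefore at least

$$T/2\ge K\ell c^2\ln(1/\delta)/128.$$

Insert $\ell\ge\frac2{1-\gamma}$ and $c\ge\frac1{100\varepsilon(1-\gamma)}$. ∎

The largest $d$ with $48d^28^d\le k$ is $(\frac13-o(1))\log k$, and then $4^{d^2}=k^{(2/9-o(1))\log k}$. This completes the proof of Theorem 1. The next two examples show that the hardness comes neither from large alphabets nor from the large action set.

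*Example 2 (A bandit with binary features).* Use the two kinds of law above on a single OR-wire over $\mathbb Z_2$, with $\mathrm{in}=0$ and reward $\mathrm{out}$. Each feature has at most two candidate mechanisms, and each mechanism is a coin flip or a parity of at most two bits. Arm $\theta$ has mean reward $\frac12$. All other arms have reward $0$ and the same observation distribution, which does not depend on $\theta$. Finding a uniformly random $\theta$ thus takes at least $K/2$ pulls on average.

*Example 3 (Three actions).* In Theorem 4, let $z$ be a register of $2d^2$ bits, and let the actions shift in a $0$, shift in a $1$, or leave it unchanged. The register is a function of the actions taken, so the laws can read it. Replace $\pi(\theta|h_t)$ by the probability that the register equals $\theta$ after the action. Loading $\theta$ takes at most $2d^2$ steps and loses at most $d^2/c$, so (8) holds with $d^2/c$ subtracted from the bound. If $\frac1{1-\gamma}>1200d^2$, then $F_t\le\frac12$ still implies an $\varepsilon$-error. The rest of the proof is unchanged.

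## 4 Conclusions

The number of laws remains a meaningful complexity measure when laws are stochastic and condition on one another. It bounds the number of errors regardless of the numbers of features, observations and actions, and without assuming that the causal order can be identified. The dependence on it is $k^{\Theta(\log k)}$, so no agent has a polynomial bound in this generality.

We have not determined the constant in the exponent, which lies between $\frac29$ and $2$, and we have not addressed the cost of planning. The hard instances mix random and deterministic mechanisms. It is open whether a polynomial bound holds when all conditional probabilities are bounded away from zero.

## References

1. A. V. Aho, J. D. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *STOC*, 1983.
2. C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *COLT*, 2017.
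3. C. Diuk, L. Li, and B. R. Leffler. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 2009.
4. D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
5. M. Fürer. The power of randomness for communication complexity. In *STOC*, 1987.
6. H. Kober. On the arithmetic and geometric means and on Hölder's inequality. *Proceedings of the American Mathematical Society*, 9:452–459, 1958.
7. T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. In *ALT*, pages 320–334, 2012.
8. T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *ICML*, 2013.
9. Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In *STOC*, 2023.
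10. Y. Lu, A. Meisami, and A. Tewari. Causal bandits with unknown graph structure. In *NeurIPS*, 2021.
11. A. Malek, V. Aglietti, and S. Chiappa. Additive causal bandits with unknown graph. In *ICML*, 2023.
12. K. Mehlhorn and E. M. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. In *STOC*, 1982.
13. A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *NeurIPS*, 2021.
14. D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.
15. P. Sunehag and M. Hutter. Learning agents with evolving hypothesis classes. In *AGI*, pages 150–159, 2013.
16. P. Sunehag and M. Hutter. Using localization and factorization to reduce the complexity of reinforcement learning. In *AGI*, 2015.
17. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
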